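# Tight Bounds for Data-driven Hyper-parameter Tuning with Noisy Labels, Independent of Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven algorithm design asks how many problem instances are needed to tune $p$ hyperparameters of a model with $d$ parameters. For general non-convex training, the known guarantees grow at least linearly in $d$, and so do the lower bounds on the pseudo-dimension. We show that continuous label noise removes this dependence for hyperparameters of the training loss, including the regularization strength. First, we prove that with $n$ labels of noise level $\sigma$, the law of the trained model is $O(n/\sigma)$-Lipschitz in these hyperparameters in total variation. This needs no convexity or algebraic structure, and the validation metric is arbitrary. Second, we show that the minimax sample complexity is $\Theta(p\epsilon^{-2}\log(n/(\sigma\epsilon)))$. Grid search attains it, whereas exact empirical risk minimization can still need $\Omega(pd)$ instances. Finally, we treat arbitrary hyperparameters of piecewise polynomial objectives. Perturbing the linear terms and boundary offsets reduces the known $pd^2$ dependence to $p\log d$ and removes the dependence on the number of pieces.

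## 1 Introduction

The quality of a trained model depends on choices made before training, such as the strength of weight decay or the weight given to each data source. Practitioners usually make these choices by comparing a grid of candidates on a modest number of tasks, even when the model has billions of parameters.

The *data-driven algorithm design* paradigm (Gupta and Roughgarden 2017) turns this practice into a statistical question. Problem instances $x$ come from an unknown distribution $\mathcal D$. A hyperparameter $\alpha\in\mathbb R^p$ determines a training objective $f_x(\alpha,\cdot)$ on model parameters $\theta\in\mathbb R^d$, and its minimizers are scored by a validation objective $g_x$. The question is how many instances suffice to compete with the best $\alpha$ in a continuous domain.

For non-convex training, the general answers rest on the pseudo-dimension and on piecewise polynomial structure. Balcan, Nguyen, and Sharma (2025) treated one hyperparameter with $f\equiv g$. Le, Nguyen, and Nguyen (2026) treated several hyperparameters and $f\not\equiv g$, and proved a lower bound $\Omega(pd\log\Delta)$ for degree $\Delta$. Nguyen and Nguyen (2026) sharpened the upper bounds to $pd$ for the training loss and $pd^2$ for the validation loss, up to logarithms of the structural parameters. They also proved lower bounds $\Omega(p\log T)$ and $\Omega(pd\log(1+M/d))$ for $T$ pieces and $M$ boundaries.

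These guarantees ask for more *tasks* than the model has *weights*, and the lower bounds show that a better estimate of the pseudo-dimension cannot change this. However, the hard instances work by reading the hyperparameter to exponentially fine precision. We ask whether a model trained on noisy data can do so.

**Contributions.**

- We prove that label noise makes the law of the set of global minimizers Lipschitz, in total variation, in the hyperparameters of the loss (Theorem 4.2). The constant does not depend on the model, the regularizer, or the number of parameters.
- We determine the minimax sample complexity of this setting up to a constant factor, and grid search attains it (Theorems 5.1 and 5.2). Exact empirical risk minimization (ERM) can need $\Omega(pd)$ instances (Theorem 5.3). If any of our three main hypotheses is dropped, every learner can need that many (Proposition 5.4).
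- For perturbed piecewise polynomial objectives with arbitrary hyperparameters, we show that ERM needs only $O(p\epsilon^{-2}\log(2pdM\Delta/\sigma))$ instances (Theorem 6.1).
- We obtain a guarantee for tuning weight decay in any regression network under Gaussian label noise, independent of width, depth and activation. We also obtain an oracle inequality for hold-out validation on a single task (Section 7).

**Technical difference and overviews.** Earlier analyses bound how often the loss of one instance oscillates in $\alpha$. Label noise does not remove these oscillations, so we study the distribution of the trained model instead. We change the hyperparameter in the loss of one example at a time. Given the other labels, the trained model is a function of its prediction on that example, and *this function does not depend on the hyperparameter being changed*. The prediction is monotone in the label. The speed of its law is therefore the variation of an explicit function along a monotone chain in the plane. This variation is bounded no matter how often the minimizer jumps.

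**Notations.** We write $[n]=\{1,\dots,n\}$ and $I=[-2,2]$. The standard basis vectors are $e_j$, the indicator is $\mathbb I$, and logarithms are natural. The total variation distance between the laws of $X$ and $X'$ is $d_{\rm TV}(X,X')=\sup_{0\le\psi\le1}|\mathbb E\psi(X)-\mathbb E\psi(X')|$.

### 1.1 Related Works

**Tuning beyond the worst case.** Smoothed analysis (Spielman and Teng 2004) entered data-driven algorithm design through Gupta and Roughgarden (2017) and the dispersion framework of Balcan, Dick, and Vitercik (2018). For linear regression, Li and Singer (2018) bound the smoothed complexity of the Lasso path, and Balcan et al. (2022) tune the elastic net online on smooth instances. Closest in aim, Balcan, Goyal, and Sharma (2025) give bounds for ridge, Lasso and the elastic net that do not deteriorate with $d$ on well-conditioned random designs. These works use the explicit solutions of convex problems. Feng and Simon (2019) analyze validation when the fitted model is Lipschitz in the hyperparameters. Our fitted models may be discontinuous.

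**Stability of perturbed optimization.** Objective perturbation stabilizes the law of the minimizer of a smooth, strongly convex problem (Chaudhuri, Monteleoni, and Sarwate 2011). For non-convex problems, Agarwal, Gonen, and Hazan (2019) and Suggala and Netrapalli (2020) show that a random linear term in all $d$ coordinates gives stability in expected distance, with constants polynomial in $d$. Section 6 adapts their idea, together with the treatment of perturbed constraints by Beier and Vöcking (2006). Theorem 4.2 uses only the noise in the labels, holds in total variation, and does not involve $d$. The monotonicity we use is the classical single-crossing argument (Milgrom and Shannon 1994).

**Lower bounds.** It is known that ERM can fail on learnable problems (Shalev-Shwartz et al. 2010). Our example for tuning uses bit extraction, as do Bartlett et al. (2019) and Le, Nguyen, and Nguyen (2026).

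## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

Let $\mathcal L$ be a class of $[0,1]$-valued functions. Its bracketing number $N_{[\,]}(u)$ is the least number of pairs $\underline\ell\le\overline\ell$ with $\|\overline\ell-\underline\ell\|_{L^2(\mathcal D)}\le u$ such that every member of $\mathcal L$ lies between some pair.

**Theorem 2.1** (van der Vaart and Wellner 1996, Theorem 2.14.2, combined with the bounded differences inequality). *For a universal constant $C$, with probability at least $1-\delta$ over $(x_1,\dots,x_N)\sim\mathcal D^N$,*
$$\sup_{\ell\in\mathcal L}\Big|\frac1N\sum_{t=1}^N\ell(x_t)-\mathbb E\ell\Big|\le\frac C{\sqrt N}\Big(\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du+\sqrt{\log(1/\delta)}\Big).$$

**Theorem 2.2** (Anthony and Bartlett 1999, Theorem 5.2). *For $\epsilon,\delta<1/64$, agnostically learning a binary class of VC dimension $D$ to excess error $\epsilon$ with probability $1-\delta$ requires at least $D/(320\epsilon^2)$ examples.*

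### 2.2 Backgrounds on Noisy Distributions

We write an instance as $x=(z,y)$. The vector $y\in\mathbb R^n$ collects the noisy quantities, and $z$ collects everything else.

**Definition 2.3** (Noisy distribution). For $\sigma\in(0,1]$, the law of $(z,y)$ is *$\sigma$-noisy* if
$$d_{\rm TV}\big((z,y),(z,y+te_j)\big)\le|t|/\sigma\qquad\text{for all }j\in[n],\ t\in\mathbb R.$$

For example, start from any distribution and add to each $y_j$ independent noise whose density is unimodal and at most $1/\sigma$. Such a density has variation at most $2/\sigma$, so the result is $\sigma$-noisy. This covers Gaussian noise of standard deviation $\sigma$ and uniform noise of width $\sigma$.

If $\psi$ takes values in an interval of length $H$, the definition gives
$$|\mathbb E\psi(z,y+te_j)-\mathbb E\psi(z,y)|\le H|t|/\sigma.\tag{1}$$

## 3 Problem Settings

**The Bi-level Optimization Objective.** Let $\mathcal A=[0,1]^p$, and let $\Theta$ be a compact metric space, such as a box in $\mathbb R^d$. Following Nguyen and Nguyen (2026), set
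$$\mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f_x(\alpha,\theta),\qquad\ell_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g_x(\alpha,\theta),$$
where $f_x(\alpha,\cdot)$ is lower semicontinuous and $g_x$ takes values in $[0,1]$.

Throughout, $z$ lies in a standard Borel space, all given maps are jointly Borel, and compact subsets of $\Theta$ carry the Hausdorff metric. The argmin sets, infima and suprema below are then universally measurable.

**Statistical Learning Goal.** Let $L(\alpha)=\mathbb E_{x\sim\mathcal D}\,\ell_\alpha(x)$. A learner observes $N$ independent instances and outputs $\hat\alpha$. Its *excess loss* is $L(\hat\alpha)-\inf_{\mathcal A}L$. *ERM* minimizes the average loss on the sample over $\mathcal A$. *Grid search with resolution $K$* minimizes it over the centers of the $K^p$ cubes of side $1/K$ that tile $\mathcal A$.

**Structural Assumptions.** Our only quantitative condition concerns the loss $c(\alpha,v,y)$ for predicting $v$ when the label is $y$.

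**Definition 3.1** (Regular loss). For $B\ge1$, a function $c$ of class $C^3$ on a neighborhood of $\mathcal A\times I^2$ is *$B$-regular* if, on $\mathcal A\times I^2$,

1. $\partial_y\partial_vc<0$, and
2. the vector $w=-\nabla_\alpha\partial_vc\,/\,\partial_y\partial_vc$ satisfies $\|w\|_1,\|\partial_vw\|_1,\|\partial_yw\|_1\le B$.

The first condition says that a larger label favors a larger prediction. The vector $w$ is the shift of the label that offsets a change in $\alpha$ to first order. The basic example is the squared loss with a weight in $[1/\kappa,1]$, where $\kappa\ge e$:
$$c=\tfrac12\kappa^{\alpha_i-1}(v-y)^2,\qquad w=(v-y)(\log\kappa)\,e_i,\qquad B=4\log\kappa.\tag{2}$$
Tuning a weight shared by all examples is the same as tuning the regularization strength.

**Assumption 1** (Hyperparameters of the loss). The distribution $\mathcal D$ is $\sigma$-noisy, $y\in[-1,1]^n$, and
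$$f_x(\alpha,\theta)=R(\theta)+\sum_{j=1}^nc_j\big(\alpha,F_j(\theta),y_j\big),\qquad g_x(\alpha,\theta)=g(\theta).$$
Here $z$ determines a lower semicontinuous regularizer $R:\Theta\to\mathbb R$, continuous predictions $F_j:\Theta\to I$, $B$-regular losses $c_j$, and a Borel validation metric $g:\Theta\to[0,1]$.

**Remark 3.2.** The maps $F_j$ may be the outputs of any network on the training inputs, with no bound on their Lipschitz constants. Minimizers need not be unique, $g$ may be discontinuous, and the pseudo-dimension may be infinite.

## 4 A General Stability Framework via Label Noise

We begin with one prediction and one label. In the next lemma, $W$ stands for the rest of the training objective.

**Lemma 4.1** (One-label stability). *Let $c(t,v,y)$ be $C^3$ on a neighborhood of $[0,1]\times I^2$. Suppose that on this set $\partial_y\partial_vc<0$, and that $w=-\partial_t\partial_vc/\partial_y\partial_vc$ satisfies $|w|,|\partial_vw|,|\partial_yw|\le B_0$. Let $U\subseteq I$ be nonempty and compact, and let $W:U\to\mathbb R$ be lower semicontinuous. Let $y$ have a $C^1$ density $\varphi$ with compact support in $(-2,2)$. Then, for each $t$,*
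$$u_t(y)=\arg\min_{v\in U}\{W(v)+c(t,v,y)\}$$
*is almost surely a single point, and*
$$d_{\rm TV}\big(u_0(y),u_1(y)\big)\le\tfrac52B_0\int|\varphi'|.$$

*Proof sketch.* For finite $U$, the minimizer switches at labels $Y_1\le Y_2\le\cdots$. The switching point $Y_l$ moves with velocity $w(t,\bar v_l,Y_l)$, where $\bar v_l$ lies between the two competing predictions. The points $(\bar v_l,Y_l)$ increase in both coordinates. The probabilities of the predictions change at a total rate equal to the variation of $\varphi w$ along this chain, and our bound on this variation does not involve $|U|$. The full proof is in Appendix A. ∎

**Theorem 4.2** (Stability in total variation). *Under Assumption 1, for all $\alpha,\beta\in\mathcal A$,*
$$|L(\alpha)-L(\beta)|\le d_{\rm TV}\big((z,\mathcal S(x,\alpha)),(z,\mathcal S(x,\beta))\big)\le\frac{5nB}\sigma\|\alpha-\beta\|_\infty.$$

*Proof.* The first inequality holds because $\ell_\alpha(x)$ is a fixed $[0,1]$-valued function of $(z,\mathcal S(x,\alpha))$. We prove the second.

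**Step 1: Reduction to smooth densities.** Add to $y$ an independent vector with a $C^\infty$ density supported in $[-\rho,\rho]^n$, where $0<\rho<1$. The new law is still $\sigma$-noisy, and it is within $n\rho/\sigma$ of $\mathcal D$ in total variation. It suffices to prove the bound for the new law and let $\rho\to0$.

Given $z$, the labels now have a smooth density $\varphi_z$ with compact support in $(-2,2)^n$. Definition 2.3 reads
$$\mathbb E_z\int|\varphi_z(y+te_j)-\varphi_z(y)|\,dy\le2|t|/\sigma.$$
Fatou's lemma gives $\mathbb E_z\int|\partial_j\varphi_z|\le2/\sigma$. Equivalently, the conditional density $\varphi$ of $y_j$, given $z$ and the other labels $y_{-j}$, satisfies
$$\mathbb E\int|\varphi'|\le2/\sigma.\tag{3}$$

**Step 2: Changing one example.** Let $\mathcal S^j$ be the set of minimizers when examples $1,\dots,j$ use $\beta$ and the others use $\alpha$. Thus $\mathcal S^0=\mathcal S(x,\alpha)$ and $\mathcal S^n=\mathcal S(x,\beta)$. Fix $j$, condition on $(z,y_{-j})$, and put
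$$\Phi(\theta)=R(\theta)+\sum_{k<j}c_k(\beta,F_k(\theta),y_k)+\sum_{k>j}c_k(\alpha,F_k(\theta),y_k).$$
For $v\in U=F_j(\Theta)$, let $W(v)$ be the minimum of $\Phi$ on $\{F_j=v\}$, and let $\mathcal M(v)$ be the set where it is attained. Since $\Theta$ is compact, $U$ is compact and $W$ is lower semicontinuous. Neither $W$ nor $\mathcal M$ depends on $y_j$.

Apply Lemma 4.1 to $c(t,v,y)=c_j(\alpha+t(\beta-\alpha),v,y)$ with $B_0=B\|\alpha-\beta\|_\infty$. Almost surely,
$$\mathcal S^{j-1}=\mathcal M(u_0(y_j)),\qquad\mathcal S^j=\mathcal M(u_1(y_j)).$$
Applying the same map to two random variables cannot increase their total variation distance. Averaging over $(z,y_{-j})$ and using (3) gives
$$d_{\rm TV}\big((z,\mathcal S^{j-1}),(z,\mathcal S^j)\big)\le5B\|\alpha-\beta\|_\infty/\sigma.$$
Summing over $j$ completes the proof. ∎

## 5 Tuning with Noisy Labels

### 5.1 Upper Bound

**Theorem 5.1** (Grid search). *Under Assumption 1, let $\epsilon,\delta\in(0,1)$ and $K=\lceil10nB/(\sigma\epsilon)\rceil$. If*
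$$N\ge\frac8{\epsilon^2}\Big(p\log K+\log\frac2\delta\Big),$$
*then grid search with resolution $K$ has excess loss at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Every $\alpha$ is within $1/(2K)$ of a grid point. By Theorem 4.2, some grid point has excess loss at most $\epsilon/4$. By Hoeffding's inequality, all $K^p$ sample averages are within $\epsilon/4$ of their means, except with probability $2K^pe^{-N\epsilon^2/8}\le\delta$. The excess loss is then at most $3\epsilon/4$. ∎

### 5.2 Lower Bound

At constant confidence, every factor in Theorem 5.1 is necessary, including the $1/\epsilon$ inside the logarithm. The results of this subsection are proved in Appendix B.

**Theorem 5.2** (Minimax lower bound). *There are universal constants $c_0,\epsilon_0,C_0>0$ such that the following holds for all $p,n\ge1$, $B\ge4$, $\sigma\le1/8$ and $\epsilon\le\epsilon_0$.*

1. *A learner that has excess loss at most $\epsilon$ with probability at least $1/2$, on every distribution satisfying Assumption 1, needs*
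$$N\ge\frac{c_0\,p}{\epsilon^2}\log\frac{nB}{\sigma\epsilon}.$$
2. *If $nB/\sigma\ge C_0$, it needs $N\ge c_0\,p\,\epsilon^{-2}\log(nB/\sigma)$ even when the labels are i.i.d., uniform on an interval of length $\sigma$, and independent of $z$.*

*Both statements hold for the weighted squared loss (2).*

Theorem 4.2 controls the expected loss, but the loss of a single instance can still oscillate rapidly. ERM can overfit these oscillations.

**Theorem 5.3** (ERM is suboptimal). *Let $m=\lfloor(d-3)/5\rfloor\ge32$. There is a distribution satisfying Assumption 1, with $\Theta=[-1,1]^d$, $n=1$, $\sigma=1/2$ and $B=4\log16$, on which every ERM has expected excess loss at least $1/8$ whenever $p\le N\le pm/32$.*

On this distribution, grid search reaches any fixed accuracy with $O(p)$ instances. The training objective is a quartic polynomial in $\theta$ and the loss weight, and the validation objective is piecewise constant with three affine boundaries. The example therefore belongs to the class studied by Nguyen and Nguyen (2026).

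**Proposition 5.4** (The hypotheses are needed). *For $d\ge8$ and $\epsilon,\delta<1/64$, every learner needs $\Omega(pd/\epsilon^2)$ instances in the worst case if Assumption 1 is relaxed in any one of the following ways:*

- *(a) the hyperparameters may weight individual terms of the regularizer;*
- *(b) the label noise may be discrete;*
- *(c) the loss may be a weighted absolute loss.*

## 6 Tuning General Piecewise Polynomial Objectives

By Proposition 5.4(a), label noise does not suffice for arbitrary hyperparameters. We now let $\alpha$ enter all pieces and boundaries of both objectives. The noise is placed in the linear term of the training objective and in the offsets of the boundaries.

**Assumption 2** (Perturbed piecewise structure). Let $\Theta=[-1,1]^d$ and $M,\Lambda\ge1$. The distribution $\mathcal D$ is $\sigma$-noisy, with $y=(\xi,\zeta,\zeta')\in[-1,1]^{d+M+M}$. The variable $z$ determines boundary functions $h_m,h'_m$ for $m\in[M]$, and $[0,1]$-valued piece functions $f_s,g_s$ for $s\in\{-1,1\}^M$. All are $\Lambda$-Lipschitz on $\mathcal A\times\Theta$ in the $\ell_\infty$ norm. The objectives are
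$$\begin{aligned}f_x(\alpha,\theta)&=\min\{f_s(\alpha,\theta):s_m(h_m(\alpha,\theta)-\zeta_m)\ge0\text{ for all }m\}-\langle\xi,\theta\rangle,\\ g_x(\alpha,\theta)&=\min\{g_s(\alpha,\theta):s_m(h'_m(\alpha,\theta)-\zeta'_m)\ge0\text{ for all }m\}.\end{aligned}$$

Away from the boundaries exactly one piece is active. On a boundary we take the smallest adjacent value. Both objectives may be discontinuous and may have exponentially many pieces.

**Theorem 6.1.** *Under Assumption 2, ERM has excess loss at most $\epsilon$ with probability at least $1-\delta$ using*
$$N=O\Big(\frac{p\log(2dM\Lambda/\sigma)+\log(1/\delta)}{\epsilon^2}\Big)$$
*instances. If the pieces and boundaries are polynomials of degree at most $\Delta\ge1$, bounded by $1$ in absolute value on $\mathcal A\times\Theta$, then one may take $\Lambda=2(p+d)\Delta^2$.*

*Proof sketch.* As a function of one offset $\zeta_m$, the optimal training value is the minimum of a nondecreasing and a nonincreasing function. By (1), moving that boundary slightly changes the value little in expectation, whatever the number of pieces. Minimizers lie between difference quotients of the optimal value in $\xi$, so they also move little. They are then unlikely to cross a validation boundary. This gives small brackets, and Theorem 2.1 applies. The full proof is in Appendix C. ∎

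**Remark 6.2** (Comparison to prior works). Nguyen and Nguyen (2026, Theorem 6.1) bound the pseudo-dimension by
$$O\big(p\log(T_fT_g)+pd^2\log(2+(M_f+M_g+T_f+d)\Delta)\big),$$
where $T_f,T_g$ count pieces and $M_f,M_g$ count boundaries. For the same learner, Theorem 6.1 replaces this quantity by $O(p\log(2pdM\Delta/\sigma))$. Their bound holds without noise and allows separate pieces on the boundaries. Ours concerns the perturbed problem, with noise measured relative to the size of the polynomials on the domain. For that problem, inverse polynomial noise already eliminates the terms $p\log T$, $pd\log(1+M/d)$ and $pd\log\Delta$ that appear in the known lower bounds.

## 7 Applications

Our first application needs neither bounded predictions nor bounded noise, and it leaves the training objective unchanged. Both corollaries are proved in Appendix D.

**Corollary 7.1** (Weight decay in any regression network). *Let $\Theta$, $R$ and $g$ be as in Assumption 1, and let $F_j:\Theta\to\mathbb R$ be continuous. Consider*
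$$\tfrac12\sum_{j=1}^n(F_j(\theta)-y_j)^2+\lambda R(\theta),\qquad\lambda\in[\lambda_0,\kappa\lambda_0],\quad\lambda_0>0,\ \kappa\ge e.$$
*Suppose that some minimizer $\theta_0$ of $R$ has $|F_j(\theta_0)|\le1$ for all $j$. Let $y_j=\mu_j+\sigma\xi_j$, where $\sigma\in(0,1]$, the $\mu_j\in[-1,1]$ are determined by $z$, and $\xi$ is standard Gaussian and independent of $z$. Then search over a geometric grid of values of $\lambda$ has excess loss at most $\epsilon$ with probability at least $1-\delta$ using*
$$N=O\Big(\frac1{\epsilon^2}\log\frac{2n\log\kappa}{\sigma\epsilon\delta}\Big)$$
*instances.*

For weight decay, the condition on $\theta_0$ holds whenever the network with zero weights outputs zero.

**Several hyperparameters.** Theorem 5.1 applies directly in each of the following cases.

- *Cost-sensitive regression and data mixtures.* Use (2), with $i$ the group of the example.
- *Scales of robust losses.* Let $c=\tau\,\varrho((v-y)/\tau)$, where $\varrho\in C^3$, $\varrho''>0$ and $\tau=\kappa^{-\alpha_i}$. Then $w$ is the same as in (2). This includes the pseudo-Huber and log-cosh losses.
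- *Layer-wise decay toward a random initialization.* For $\Theta\subseteq I^d$, regard each weight as a prediction and its random initial value as a label. Then (2) applies with $n+d$ labels.

Balcan et al. (2022) ask whether guarantees for tuning across instances have counterparts for a single training set. Theorem 4.2 gives one.

**Corollary 7.2** (Hold-out validation on one task). *Under Assumption 1, let $\Theta\subset\mathbb R^d$, and let $\hat\theta_\alpha$ be the lexicographically smallest minimizer. Suppose $g(\theta)$ is the mean of a $[0,1]$-valued loss on a random validation example. Given $x$, draw $m$ independent validation examples. Let $\hat\alpha$ minimize their average loss over the grid of resolution $\lceil nBm/\sigma\rceil$. Then*
$$\mathbb E\,g(\hat\theta_{\hat\alpha})\le\inf_{\alpha\in\mathcal A}\mathbb E\,g(\hat\theta_\alpha)+O\Big(\sqrt{\frac{p\log(2nBm/\sigma)}m}\Big).$$

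## 8 Conclusion and Future Work

With continuous label noise, the number of instances needed to tune the training loss does not depend on the size of the model, and grid search is minimax optimal. For general piecewise polynomial objectives, small perturbations make the dependence on model size logarithmic. Like the frameworks we build on, our results concern global minimizers, and it is open which iterative training methods satisfy a version of Theorem 4.2. Proposition 5.4 also shows that discrete labels require some assumption on the model. Finding a natural one is a second open problem.

## Appendix A: Omitted Proofs for Section 4

*Proof of Lemma 4.1.* Put $V=\int|\varphi'|$. Since $\varphi$ has compact support, $\max\varphi\le V/2$.

**Step 1: Monotonicity.** For $a<b$ in $U$, let
$$D_{ab}(t,y)=W(b)+c(t,b,y)-W(a)-c(t,a,y).$$
Then $\partial_yD_{ab}=\int_a^b\partial_y\partial_vc\,dv<0$. If $b$ were a minimizer at $y$ and $a$ a minimizer at some $y'>y$, we would have $D_{ab}(t,y)\le0\le D_{ab}(t,y')$, a contradiction. So every minimizer at $y$ is at most every minimizer at $y'$.

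Consequently, the open intervals between the smallest and largest minimizer are disjoint for distinct labels. The minimizer is therefore unique outside a countable set of labels, and $u_t$ is nondecreasing.

**Step 2: Switching points for finite $U$.** Let $U=\{v_1<\dots<v_k\}$. Let $\tau_{ab}(t)\in I$ be the point such that $D_{ab}(t,\cdot)$ is positive to its left and negative to its right in $I$. It is an endpoint of $I$ if there is no sign change. The function $\tau_{ab}$ is Lipschitz, because $\partial_tD_{ab}$ is bounded and $\partial_yD_{ab}$ is bounded away from zero.

When $\tau_{ab}(t)\in(-2,2)$, the implicit function theorem gives
$$\dot\tau_{ab}(t)=\frac{\int_a^bw\,\partial_y\partial_vc\,dv}{\int_a^b\partial_y\partial_vc\,dv}\bigg|_{y=\tau_{ab}(t)}=w\big(t,\bar v,\tau_{ab}(t)\big)\tag{4}$$
for some $\bar v\in[a,b]$. The last equality is the mean value theorem for integrals, which applies since $\partial_y\partial_vc$ has constant sign.

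Define $Y_0=-2$, $Y_k=2$, and
$$Y_l(t)=\max_{a\le v_l}\ \min_{b>v_l}\ \tau_{ab}(t)\qquad(1\le l<k).$$
If $y<Y_l(t)$, some $a\le v_l$ is strictly better than every $b>v_l$. If $y>Y_l(t)$, every $a\le v_l$ is strictly worse than some $b>v_l$. So all minimizers are at most $v_l$ in the first case and exceed $v_l$ in the second. It follows that $Y_0\le\dots\le Y_k$. With $G$ the distribution function of $y$,
$$q_l(t):=\Pr\big(u_t(y)=v_l\big)=G(Y_l(t))-G(Y_{l-1}(t)).$$
The functions $Y_l$ and $q_l$ are Lipschitz.

**Step 3: A monotone chain.** Two Lipschitz functions have equal derivatives at almost every point where they agree. So for almost every $t$, all the $Y_l$ and $\tau_{ab}$ are differentiable, and any two that agree at $t$ have the same derivative there. Fix such a $t$.

Suppose $Y_l\in(-2,2)$, and let $a_l$ and $b_l$ be the left and right limits of $u_t$ at $Y_l$. Then $a_l\le v_l<b_l$, and both are minimizers at $Y_l$ by continuity. Hence $Y_l=\tau_{a_lb_l}(t)$. By (4),
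$$\dot Y_l=w(t,\bar v_l,Y_l),$$
where $\bar v_l$ is the smallest point of $[a_l,b_l]$ satisfying (4). If instead $Y_l=\pm2$, set $\bar v_l=Y_l$.

If $Y_{l-1}=Y_l$, then $\bar v_{l-1}=\bar v_l$ by construction. If $Y_{l-1}<Y_l$ are both interior, Step 1 gives $\bar v_{l-1}\le b_{l-1}\le a_l\le\bar v_l$. The same order holds trivially when one of them is an endpoint. So $(\bar v_l)$ and $(Y_l)$ are both nondecreasing sequences in $I$. Writing $w_l=w(t,\bar v_l,Y_l)$, we obtain
$$\sum_l|w_l-w_{l-1}|\le B_0(4+4)=8B_0.$$

Since $\varphi(\pm2)=0$, the identity $\frac d{dt}G(Y_l)=\varphi(Y_l)w_l$ holds for every $l$. Therefore
$$\sum_l|\dot q_l|\le B_0\sum_l|\varphi(Y_l)-\varphi(Y_{l-1})|+\frac V2\sum_l|w_l-w_{l-1}|\le5B_0V.$$
Integrating over $t$ gives $\frac12\sum_l|q_l(1)-q_l(0)|\le\frac52B_0V$. This proves the lemma for finite $U$.

**Step 4: General $U$.** Choose finite sets $U_1\subseteq U_2\subseteq\dots\subseteq U$ such that the points $(v,W(v))$ with $v\in\bigcup_kU_k$ are dense in the graph of $W$. Let $u_t^k$ be the minimizer over $U_k$. For $t\in\{0,1\}$ and $y$ outside a countable set, $u_t(y)$ and all the $u_t^k(y)$ are unique.

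By density, the minimum over $U_k$ converges to the minimum over $U$. By lower semicontinuity, every limit point of $u_t^k(y)$ is then a minimizer over $U$. Hence $u_t^k(y)\to u_t(y)$.

For continuous $\psi:I\to[0,1]$, dominated convergence and Step 3 give $|\mathbb E\psi(u_0)-\mathbb E\psi(u_1)|\le\frac52B_0V$. The supremum over these $\psi$ equals the total variation distance. ∎

## Appendix B: Omitted Proofs for Section 5

*Proof of Theorem 5.2.*

**Step 1: The training problem.** An instance carries an index $i\in[p]$. Let $\Theta=[0,1]$, $F_j(\theta)=\theta$ and $R(\theta)=n\theta^2/2$. Give every example the loss (2) with $\kappa=e^{B/4}$. The labels will lie in $[1/2,1]$, and we write $\bar y$ for their mean. The unique minimizer satisfies
$$\log\theta=a(\alpha_i)+\log\bar y,\qquad a(t)=\log\frac{\kappa^{t-1}}{1+\kappa^{t-1}}.$$
The range of $a$ on $[0,1]$ is an interval of length $\log\frac{1+\kappa}2\ge B/8$.

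**Step 2: The validation objective.** Let $h>0$, let $\vartheta$ be uniform on $[0,1]$, and let $(\omega_k)_{k\in\mathbb Z}$ be independent uniform signs. Define
$$\chi(t)=\omega_{\lfloor t/h+\vartheta\rfloor}\sin\big(\pi(t/h+\vartheta)\big).$$
This function is $(\pi/h)$-Lipschitz, and
$$\mathbb E\chi(t)=0,\qquad\mathbb E\chi(t)^2=\tfrac12,\qquad\mathbb E\chi(t)\chi(t')=0\ \text{ if }|t-t'|\ge h.\tag{5}$$
Set $z=(i,\vartheta,\omega)$ and $g(\theta)=\frac12+\frac12\chi(\log\theta)$, with $g(0)=\frac12$.

**Step 3: The distributions.** Put $\gamma=16\epsilon\le1$. Under a reference law $P_0$, the variables $i,\vartheta,\omega,y_1,\dots,y_n$ are independent and $i$ is uniform. The two parts of the theorem use the following choices.

| Part | Law of $y_j$ under $P_0$ | $Z$ | $h$ |
|---|---|---|---|
| 1 | uniform on $[\frac12,1]$ | $\log\bar y$ | $2\pi\gamma\sigma/n$ |
| 2 | uniform on $[\frac34-\frac\sigma2,\frac34+\frac\sigma2]$ | $\log\frac34$ | $8\pi\sigma/\sqrt n$ |

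Choose a set $\mathcal K$ of $K\ge B/(16h)$ points, spaced $2h$ apart, in the range of $a$. For $a^*\in\mathcal K^p$, let $P_{a^*}$ have density $1-\gamma\chi(a_i^*+Z)$ with respect to $P_0$. By (5), this is a probability law. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}(P_{a^*}\|P_0)\le\gamma^2/2.\tag{6}$$

We check that $P_{a^*}$ is $\sigma$-noisy. In part 2, the density depends only on $z$, so the labels remain i.i.d. uniform and independent of $z$.

In part 1, shift $y_j$ by $t$. The symmetric difference of the cube $[\frac12,1]^n$ and its shift has normalized volume at most $4|t|$, and the density is at most $2$. On their intersection, the density changes by at most $\gamma(\pi/h)(2|t|/n)=|t|/\sigma$. The total variation distance is thus at most $(4+\frac1{2\sigma})|t|\le|t|/\sigma$.

**Step 4: Tuning locates $a^*$.** Under $P_{a^*}$,
$$L(\alpha)=\frac12-\frac\gamma{2p}\sum_{i=1}^pC_i(a(\alpha_i)),\qquad C_i(t)=\mathbb E_{P_0}\big[\chi(t+\log\bar y)\,\chi(a_i^*+Z)\big].$$
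In part 1 we have $\log\bar y=Z$. In part 2 we have $\mathbb E|\log\bar y-Z|\le2\,\mathbb E|\bar y-\frac34|\le\sigma/\sqrt n$, so replacing $\log\bar y$ by $Z$ changes $C_i$ by at most $1/8$. In both parts, (5) gives
$$C_i(a_i^*)\ge\tfrac38,\qquad C_i(t)\le\tfrac18\ \text{ if }|t-a_i^*|\ge h.$$
Each coordinate with $|a(\hat\alpha_i)-a_i^*|\ge h$ therefore contributes at least $\gamma/(8p)=2\epsilon/p$ to the excess loss. So excess loss at most $\epsilon$ implies the event $E$ that $|a(\hat\alpha_i)-a_i^*|<h$ for at least $p/2$ coordinates.

**Step 5: Fano's argument.** Draw $a^*$ uniformly from $\mathcal K^p$. Let $P$ and $Q$ be the joint laws of $(a^*,\hat\alpha)$ when the sample comes from $P_{a^*}^N$ and $P_0^N$, respectively. Then $P(E)\ge1/2$.

Under $Q$, the output is independent of $a^*$, and each $a(\hat\alpha_i)$ is at distance less than $h$ from at most one point of $\mathcal K$. Hence $Q(E)\le2^pK^{-p/2}$. By (6) and data processing,
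$$128N\epsilon^2\ge\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac p4\log\frac K4-\log2.$$
In part 1, $K/4\ge nB/(2048\pi\sigma\epsilon)$. In part 2, $K/4\ge\sqrt{nB/\sigma}/(512\pi)$. Taking $\epsilon_0$ small and $C_0$ large proves both claims. ∎

The next two proofs share a bit-extraction lemma.

**Lemma B.1.** *For any $y_1,\dots,y_m\in[\frac12,1]$ and signs $s_1,\dots,s_m$, there is $b\in[\frac14,\frac12]$ such that $s_k\cos(2^{5k+2}\arccos(y_kb))>0$ for all $k\in[m]$.*

*Proof.* On $[\frac14,\frac12]$, the map $b\mapsto\arccos(y_kb)$ is monotone, and its derivative has absolute value in $[\frac12,2]$. Suppose the first $k-1$ inequalities hold on a subinterval of length $2^{-(5k-3)}$. This is true for $k=1$.

On that subinterval, the $k$th phase sweeps a range of length at least $16$. This range contains a closed interval of length $2$ on which $s_k\cos(\cdot)>0$. Its preimage has length at least $2^{-(5k+2)}$, which continues the induction. ∎

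*Proof of Theorem 5.3.*

**Step 1: The distribution.** Draw $i\in[p]$, a level $k\in[m]$, a sign $s$, and $y\in[\frac12,1]$ independently and uniformly. With $\lambda=16^{\alpha_i-1}$, let
$$f=\frac\lambda2(\theta_1-y)^2+\frac12\theta_1^2+\sum_{r=1}^{d-1}(\theta_{r+1}-2\theta_r^2+1)^2,\tag{7}$$
$$g(\theta)=\begin{cases}1/4,&\theta_1<1/16,\\1,&1/16\le\theta_1<1/8,\\ \mathbb I(s\theta_{5k+3}\le0),&\theta_1\ge1/8.\end{cases}$$
Assumption 1 holds with the stated parameters. Put $b_i=\lambda/(1+\lambda)\in[\frac1{17},\frac12]$. The unique minimizer has $\theta_1=yb_i$ and $\theta_{r+1}=\cos(2^r\arccos(yb_i))$.

Given $i$, the expected loss is always at least $1/4$, with equality at $b_i=1/17$. It is at least $1/2$ if $b_i\ge1/8$. If $b_i<1/8$, every instance with index $i$ has loss at least $1/4$.

**Step 2: ERM overfits.** The sample loss is a sum of functions of the separate coordinates $b_i$. Let $N_i$ be the number of sampled instances with index $i$. Call such an instance *repeated* if another one has the same index and level.

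By Lemma B.1, some $b_i\in[\frac14,\frac12]$ gives loss zero to all instances with index $i$ that are not repeated. Suppose $N_i\ge1$ and fewer than $N_i/4$ are repeated. Then this $b_i$ has total loss below $N_i/4$, so every ERM has $b_i\ge1/8$.

Given $N_i\ge1$, the expected fraction of repeated instances is at most $N_i/m$. By Markov's inequality, the event above has probability at least
$$\Pr(N_i\ge1)-\frac{4\,\mathbb EN_i}m\ge1-e^{-1}-\frac18>\frac12.$$
On this event, coordinate $i$ contributes at least $1/(4p)$ to the excess loss. Summing over $i$ gives expected excess loss at least $1/8$. ∎

*Proof of Proposition 5.4.* Modify the first term of (7) as follows.

- (a) Replace it by the penalty $\frac\lambda2(\theta_1-1)^2$, and take constant predictions $F_j$. Then $\theta_1=b_i$ for any labels.
- (b) Keep it, with $y$ uniform on $\{-1,1\}$. Then $|\theta_1|=b_i$.
- (c) Replace it by $\frac\lambda2|\theta_1-y|$. Since $\lambda/2\le y$, we get $\theta_1=\lambda/2$.

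In each case, $|\theta_1|$ is a deterministic function of $\alpha_i$ whose range contains $[\frac14,\frac12]$, and it determines $\theta_2,\dots,\theta_d$. So $\alpha$ defines the classifier on $[p]\times[m]$ that labels $(i,k)$ positive exactly when $\theta_{5k+3}>0$. By Lemma B.1 with all $y_k=1$, these classifiers shatter $[p]\times[m]$.

Let $g$ be the classification error against $s$. Let $(i,k,s)$ have an arbitrary distribution, independent of $y$. Tuning is then agnostic learning of a class of VC dimension $pm$, and Theorem 2.2 applies. ∎

## Appendix C: Omitted Proofs for Section 6

**Lemma C.1.** *Under Assumption 2, let $\epsilon\in(0,1]$ and $r=(\epsilon\sigma/(20dM\Lambda))^4$. Every cube $C\subseteq\mathcal A$ of side at most $r$ satisfies*
$$\mathbb E\Big[\sup_{\beta\in C}\ell_\beta(x)-\inf_{\beta\in C}\ell_\beta(x)\Big]\le\epsilon.$$

*Proof.* Fix $\alpha\in C$. Put $\rho=\Lambda r$ and $\eta=22dM\rho/\sigma\le1$. Write $V_\beta(\xi)=\min_\theta f_x(\beta,\theta)$, suppressing $z$ and $\zeta$. We only use linear terms with $\|\xi\|_1\le d+1$.

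**Step 1: The optimal value.** For $\tau\in\mathbb R^M$, let $V^\tau(\xi)$ be the smaller of $d+2$ and
$$\inf\{f_s(\alpha,\theta)-\langle\xi,\theta\rangle:s_m(h_m(\alpha,\theta)-\zeta_m)\ge\tau_m\text{ for all }m\},$$
where the infimum is over pairs $(s,\theta)$. Its values lie in $[-d-1,d+2]$, an interval of length at most $5d$. Moving from $\alpha$ to $\beta\in C$ changes each piece and boundary by at most $\rho$. Hence, for all $\beta\in C$,
$$\underline V:=V^{(-\rho,\dots,-\rho)}-\rho\ \le\ V_\beta\ \le\ V^{(\rho,\dots,\rho)}+\rho=:\overline V.$$

Raise the coordinates of $\tau$ from $-\rho$ to $\rho$ one at a time. Splitting according to the sign $s_m$ gives
$$V^\tau=\min\{V_+(\zeta_m+\tau_m),\,V_-(\zeta_m-\tau_m)\}.$$
Here $V_+$ is nondecreasing, $V_-$ is nonincreasing, and both take values in $[-d-1,d+2]$. They depend on $\zeta_m$ and $\tau_m$ only through the displayed arguments. Raising $\tau_m$ therefore increases $V^\tau$ by at most
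$$[V_+(\zeta_m+\rho)-V_+(\zeta_m-\rho)]+[V_-(\zeta_m-\rho)-V_-(\zeta_m+\rho)].$$
By (1), each bracket has expectation at most $10d\rho/\sigma$. Summing over $m$,
$$\mathbb E[\overline V(\xi)-\underline V(\xi)]\le2\rho+20dM\rho/\sigma\le\eta.\tag{8}$$
The same argument proves (8) with $\xi\pm te_k$ in place of $\xi$, for any fixed $t\in[0,1]$.

**Step 2: The minimizers.** Let $t=\sqrt{\eta\sigma}$ and $\Omega=\{(\beta,\theta):\beta\in C,\ \theta\in\mathcal S(x,\beta)\}$. For $(\beta,\theta)\in\Omega$, we have $V_\beta(\xi\pm te_k)\le V_\beta(\xi)\mp t\theta_k$. Thus
$$\frac{\underline V(\xi-te_k)-\overline V(\xi)}t\le\theta_k\le\frac{\overline V(\xi)-\underline V(\xi+te_k)}t.$$
Put $D(\xi)=(V_\alpha(\xi)-V_\alpha(\xi+te_k))/t\in[-1,1]$. By (8) and then (1), the expected length of this interval is at most
$$\frac{4\eta}t+\mathbb E[D(\xi)-D(\xi-te_k)]\le\frac{4\eta}t+\frac{2t}\sigma=6\sqrt{\eta/\sigma}.$$
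So the $\ell_\infty$ diameter of $\Omega$ satisfies
$$\mathbb E\operatorname{diam}\Omega\le r+6d\sqrt{\eta/\sigma}\le7d\sqrt{\eta/\sigma}.$$

**Step 3: The validation loss.** Let $\theta^0$ be the lexicographically smallest point of $\mathcal S(x,\alpha)$. It is a function of $(z,\xi,\zeta)$. Put $\nu=\epsilon\sigma/(6M)$. Apply (1), with a shift of $2\nu$, to the indicator of $\zeta'_m<h'_m(\alpha,\theta^0)+\nu$. This gives
$$\Pr\big(|\zeta'_m-h'_m(\alpha,\theta^0)|<\nu\big)\le2\nu/\sigma.$$
Suppose none of these $M$ events occurs and $\Lambda\operatorname{diam}\Omega<\nu$. Then the same single validation piece is active throughout $\Omega$, so $\ell_\beta(x)$ varies by at most $\nu$ over $C$. Otherwise it varies by at most $1$. By Markov's inequality, the expectation in the lemma is at most
$$\nu+\frac{2M\nu}\sigma+\frac{7d\Lambda\sqrt{\eta/\sigma}}\nu\le\frac\epsilon6+\frac\epsilon3+\frac{42\sqrt{22}}{400}\,\epsilon\le\epsilon.\qquad∎$$

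*Proof of Theorem 6.1.* Apply Lemma C.1 with $\epsilon=u^2$, and tile $\mathcal A$ by $\lceil1/r\rceil^p$ cubes. On each cube, the infimum and supremum of the losses form a bracket. Their difference lies in $[0,1]$ and has mean at most $u^2$, so its $L^2$ norm is at most $u$. Hence
$$\log N_{[\,]}(u)\le4p\log\frac{24dM\Lambda}{\sigma u^2}.$$
The integral in Theorem 2.1 is therefore $O(\sqrt{p\log(2dM\Lambda/\sigma)})$. The excess loss of ERM is at most twice the uniform deviation, which proves the first claim.

For the second claim, the Markov brothers' inequality bounds each partial derivative of the given polynomials by $2\Delta^2$ on $\mathcal A\times\Theta$. ∎

## Appendix D: Omitted Proofs for Section 7

*Proof of Corollary 7.1.* Let $Y=\sqrt{2\log(16n/\epsilon)}$, and let $\mathcal D'$ be $\mathcal D$ conditioned on $\max_j|\xi_j|\le Y$. The two laws are within $\epsilon/8$ in total variation. Under $\mathcal D'$, the noise terms are independent and have a unimodal density bounded by $1/\sigma$. So $\mathcal D'$ is $\sigma$-noisy.

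Put $A=2\sqrt n\,(2+Y)$. Under $\mathcal D'$, the squared-loss term at $\theta_0$ is at most $n(2+Y)^2/2$. If $|F_j(\theta)|\ge A$ for some $j$, this term is strictly larger at $\theta$, both before and after clipping the predictions to $[-A,A]$. Since $\theta_0$ minimizes $R$, such a $\theta$ is a minimizer in neither case. Clipping therefore leaves the set of minimizers unchanged.

Write $\lambda=\lambda_0\kappa^{1-\alpha}$ and divide the clipped objective by $A^2\kappa^{1-\alpha}$. With predictions and labels divided by $A$, Assumption 1 holds for $\mathcal D'$, with the loss (2) and noise level $\sigma/A$.

By Theorem 4.2, the grid of resolution $K=\lceil40nA\log\kappa/(\sigma\epsilon)\rceil$ contains a point of excess loss at most $\epsilon/4$ under $\mathcal D'$, and hence at most $\epsilon/2$ under $\mathcal D$. Applying Hoeffding's inequality under $\mathcal D$, as in Theorem 5.1, shows that $N\ge8\epsilon^{-2}\log(2K/\delta)$ suffices. ∎

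*Proof of Corollary 7.2.* Let $K=\lceil nBm/\sigma\rceil$. Given $x$, the $K^p$ trained models are fixed. By Hoeffding's lemma, the expected largest deviation of their validation averages from their means is at most $\sqrt{\log(2K^p)/(2m)}$. So $\mathbb E\,g(\hat\theta_{\hat\alpha})$ exceeds the minimum of $\mathbb E\,g(\hat\theta_\alpha)$ over the grid by at most twice this amount.

The quantity $g(\hat\theta_\alpha)$ is a fixed function of $(z,\mathcal S(x,\alpha))$. By Theorem 4.2, the minimum over the grid exceeds the infimum over $\mathcal A$ by at most $5nB/(2K\sigma)\le5/(2m)$. ∎
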